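# Private Quantiles in the Two-Server Model Without Secure Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-server protocols that estimate $m$ quantiles of $n$ values from a domain of size $B$ with central-model accuracy have relied on secure sorting. We show that secure addition suffices. For $\varepsilon\le1$, two rounds in which the servers add secret shares and publish a noisy sum give rank error $O((\log B+\log^2 m)/\varepsilon)$ with probability $1-\frac1{5m}$, for arbitrary quantiles, when all parties are honest. The protocol is purely $\varepsilon$-differentially private even against a malicious server with unbounded computing power. Under pure privacy and for large enough $n$ and $B$, a trusted curator cannot improve this error, and one round of noisy addition cannot in general achieve it. With two rounds the client messages have length linear in $n$; with $r$ rounds the dependence drops to $n^{1/(r-1)}$. A computationally private variant needs only one short message from each client to each server.

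## 1 Introduction

In distributed quantile estimation, each of $n$ clients holds a value in $[B]$, and an analyst wants $m$ quantiles of these values under differential privacy (DP). The two-server model replaces a trusted curator by two non-colluding servers that receive secret shares of the data. Imola, Boninsegna, Keller, Aamand, Pagh and Roy Chowdhury [1] gave an $(\varepsilon,\delta)$-DP protocol in this model with rank error $O((\log(mB)+\log^3(m)\log(1/\delta))/\varepsilon)$ at success probability $0.8$. It contacts the clients twice, securely shuffles their records, and performs $O(m\log^2(B)\log\log(B)/\varepsilon)$ secure comparisons. Its successor Piquant$\varepsilon$ [2] reduces the error to $O((\log B+\log^2m)/\varepsilon)$, contacts the clients once, and tolerates a malicious server. Both protocols sort under secure computation, and both require the quantiles to be well separated.

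In this work we remove the secure comparisons, along with all shuffles, secure multiplications and preprocessing. The servers only add shares, add noise, and open the result, as in the Prio aggregation system [4]. Two such rounds give error $O((\log B+\log^2m)/\varepsilon)$, with $\delta=0$, no separation assumption, and no cryptographic assumption beyond secure channels. The key step is a search for cut points in a tree whose fan-out is a small power of $m\log B$. The shallowness of this tree pays for the union bound over all quantiles, so the search can be run on *published* noisy counts. We also prove that the second round is necessary: with one round of noisy addition and pure DP, the median alone has error $\Omega(\log^{3/2}(\varepsilon\min\{n,B\})/\varepsilon)$, for $\varepsilon\le1/2$ and a small constant failure probability.

These gains have two costs. First, the two-round protocol has client messages of length linear in $\varepsilon n$, far longer than those of [1, 2]. Extra rounds shorten them. If a pseudorandom generator is allowed, each client sends just one key of size logarithmic in $B$ to each server. Second, a malicious party cannot violate privacy but can spoil the answer, whereas [2] also detects a cheating server.

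## 2 Background

Let $X=(x_1,\dots,x_n)\in[B]^n$, where $n$ and $B\ge2$ are public and values may repeat. Logarithms are base 2. The rank error of $z\in[B]$ for a quantile $q\in[0,1]$ is

$$\mathsf{err}_{X,q}(z)=\max\big\{0,\ |\{i:x_i<z\}|-qn,\ qn-|\{i:x_i\le z\}|\big\}.$$

On distinct data, this is within 1 of $n$ times the normalized error used in [1]. The requested quantiles $q_1,\dots,q_m$ are arbitrary, and we call the numbers $q_jn$ the *targets*.

### 2.1 Cryptographic Primitives

**Additive rounds.** A *query* is a public function $f:[B]\to\{0,1\}^d$. It has *length* $d$, and it has *weight* $\Delta$ if every $f(x)$ contains at most $\Delta$ ones. An additive round proceeds over a ring $\mathbb Z_P$ as follows.

1. Both servers announce $f$. A client answers only if the two announcements agree.
2. Client $i$ draws a uniform $u_i\in\mathbb Z_P^d$. It sends $u_i$ to server $S_0$ and $f(x_i)-u_i$ to server $S_1$.
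3. Each server sums the vectors it received, adds its own noise to every coordinate, and sends the result to the other server.

Both servers thus learn $\sum_if(x_i)$ plus two noise vectors. Residues are read as integers in $(-P/2,P/2]$.

**Comparison keys.** Only our one-message variant uses the following tool. A distributed comparison function [5], built from a pseudorandom generator with security parameter $\lambda$, splits $x\in[B]$ into two keys of $O((\lambda+\log P)\log B)$ bits. Evaluating a key at a public point $z$ is local and takes $O(\log B)$ generator calls. The two evaluations always sum to $\mathbf 1[x\le z]$ modulo $P$. Each key alone is computationally indistinguishable from a key for the input 1.

### 2.2 Differential Privacy

Two datasets are neighbors if they differ in one client's value. The discrete Laplace distribution of scale $s$ gives $j\in\mathbb Z$ probability proportional to $e^{-|j|/s}$. Adding it with $s=2\Delta/\varepsilon'$ to each coordinate of the sum of a weight-$\Delta$ query is $\varepsilon'$-DP. We call $\varepsilon'$ the *budget* of the round, and each server uses this scale.

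For such a variable $\xi$, put $u=e^{-1/(2s)}$. Then $\mathbb E\,e^{\pm\xi/(2s)}=(1+u)^2/(1+u+u^2)\le4/3$. Hence independent copies satisfy

$$\Pr\big[|\xi_1+\dots+\xi_j|>a\big]\le2\,(4/3)^j\,e^{-a/(2s)}.\tag{1}$$

## 3 Proposed Protocol

**Setting.** The adversary controls at most one server and any set of clients, and it may deviate from the protocol arbitrarily. Channels are private and authenticated. Accuracy is stated for honest executions. Throughout, $0<\varepsilon\le1$, the failure probability is $0<\beta\le1/2$, and $\gamma\in(0,1]$ is a fixed constant on which the $O(\cdot)$ notation may depend. The number of rounds $r$ is any integer with $2\le r\le\lceil\log B\rceil+1$.

**Parameters.** Set

$$L=\lceil\log B\rceil,\quad k=\Big\lceil\frac\gamma2\log\frac{mL}\beta\Big\rceil,\quad b=2^k,\quad T=\lceil L/k\rceil,\quad M=7mb^2T^2.$$

Let $K$ be the least odd integer that is at least $\log(8ML/\beta)$, and set

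$$h=\frac{160K(T+K)}{\varepsilon},\qquad R=\max\Big\{3,\Big\lceil\Big(\frac n{Mh}\Big)^{1/(r-1)}\Big\rceil\Big\},\qquad w=96MR.$$

Round $t$ has budget $\varepsilon_t=2^{t-r-1}\varepsilon$. For $t<r$, it aims at accuracy $h_t=R^{r-1-t}h$. The modulus $P$ is the least power of two above $2(n+h_1)$.

We identify the nodes of the complete $b$-ary tree of depth $T$ with subintervals of $[b^T]\supseteq[B]$. The root is at level 0, and the nodes at level $T$ are single points. For a node $v$, let $c(v)$ be the number of data points in $v$ and $p(v)$ the number to its left. The *rank interval* of $v$ is $[p(v),p(v)+c(v)]$.

**Algorithm 1: $\Pi_{\mathsf{Add}}$, quantiles from $r$ additive rounds.**

1. Set $\mathcal N_0=\emptyset$ and $A_0=[b^T]$.
2. For $t=1,\dots,r-1$:
   - $\hat c\leftarrow\mathsf{Sketch}(\mathcal N_{t-1},A_{t-1},\varepsilon_t)$, which takes one additive round.
   - $(\mathcal N_t,\mathcal C_t,A_t)\leftarrow\mathsf{Explore}(\hat c,h_t)$, which is computed in the clear.
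3. Output $\mathsf{Locate}(\mathcal C_{r-1})$, which takes one additive round.

### 3.1 Naive Approach with Noisy Sums

Publishing a noisy binary tree over the whole domain gives all ranks, with error $O(\log^2(B)/\varepsilon)$. A better plan is to first cut the domain into few intervals that each hold few points, and then count only those intervals [9]. Central algorithms choose the cuts by comparing noisy counts with thresholds, and they save privacy budget by keeping the counts secret [9, 10]. Two servers would need secure comparisons to imitate this.

Suppose instead that the counts are published while we descend a binary tree. Each client affects $\log B$ counts, so the noise has scale $\log(B)/\varepsilon$. At least $m\log B$ tests must succeed, and the union bound leads to error $O(\log(B)\log(m\log B)/\varepsilon)$. Our task is to remove the second factor.

### 3.2 Our Approach

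In our tree, a client belongs to only $T=\lceil L/k\rceil$ non-root nodes. Just $M$ nodes matter, and $\log(M/\beta)=O(k)$. The product of the noise scale and the union-bound factor is therefore $O(Tk/\varepsilon)=O((\log B+k)/\varepsilon)$.

Ranks computed from this tree are poor, since they sum up to $bT$ noisy counts. We use them only to discard nodes far from every target. The final round then recomputes ranks over the at most $M$ remaining intervals. This costs $O(\log^2(M/\beta)/\varepsilon)$, and $B$ enters that term only through $(\log\log B)^2$.

**Sketch - Estimate All Levels in One Round.** The inputs are a set $\mathcal N$ of nodes, a set $A\subseteq[b^T]$, and a budget. For each level $\ell\in[T]$ and repetition $a\in[K]$, server $S_0$ draws and publishes an independent hash function $\phi_{\ell,a}$ from the level-$\ell$ nodes to $[w]$, with pairwise collision probability at most $1/w$.

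A client with value $x$ *reports* the level-$\ell$ node $v$ containing $x$ if $v\in\mathcal N$ or $x\in A$. To report $v$, it sets the coordinates $(\ell,a,\phi_{\ell,a}(v))$ to one for all $a\in[K]$. This query has length $TKw$ and weight $TK$. For any node $v$ at level $\ell$, the estimate $\hat c(v)$ is the median of the noisy sums in those $K$ coordinates.

**Explore - Choose the Cuts in the Clear.** The inputs are estimates $\hat c$ and an accuracy $\eta$. Put $\alpha=bT\eta$. Open the root and set $\hat p(\text{root})=0$. For $\ell=1,\dots,T$, *inspect* every child $v$ of a node opened at level $\ell-1$, as follows.

1. Let $\hat p(v)$ be $\hat p$ of its parent plus the sum of $\hat c$ over its left siblings.
2. Call $v$ *near* if some target lies in $[\hat p(v)-2\alpha,\ \hat p(v)+\hat c(v)+2\alpha]$.
3. Open $v$ if $\ell<T$, $v$ is near, and $\hat c(v)>2\eta$.

If more than $M$ nodes would be inspected, the protocol aborts with arbitrary output. The inspected nodes that were not opened are called *cells*, and they partition $[b^T]$. The procedure returns the set $\mathcal N$ of inspected nodes, the set $\mathcal C$ of cells, and the union $A$ of the near cells at levels below $T$.

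**Locate - Rank the Cells.** Let $v_1,\dots,v_J$ be the cells from left to right. Place them at the leaves of a binary tree with $H=\lceil\log M\rceil+1$ levels. Each client marks the ancestors of its cell, including the cell itself. This query has weight $H$ and length below $4M$, and its budget is $\varepsilon/2$.

As in the binary mechanism [7, 8], summing at most $H$ coordinates modulo $P$ gives an estimate $\hat F_i$ of $p(v_i)+c(v_i)$. For each $j$, choose the first $i$ with $\hat F_i\ge q_jn$, or $i=J$ if there is none. Output $z_j=\min\{\min v_i,B\}$.

**The one-message variant $\Pi_{\mathsf{Key}}$.** Each client sends one comparison key to each server and leaves. The servers can then compute shares of the count of any public interval locally. They run $\mathsf{Explore}$ once, with $\eta=h$. At each level they open noisy counts of the inspected nodes directly, as a weight-one query with budget $\varepsilon/(2T)$. They finish with $\mathsf{Locate}$, whose coordinates are also interval counts.

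## 4 Formal Analysis

**Privacy Analysis.** Privacy holds for the adversary's entire view.

**Theorem 4.1.** *(Appendix A.) Let a computationally unbounded adversary control one server and any set of clients in $\Pi_{\mathsf{Add}}$. Its view, together with the honest server's output, is $\varepsilon$-DP with respect to the honest clients' values.*

**Utility Analysis.** Our main bound applies in particular to $r=2$.

**Theorem 4.2.** *(Appendix B.) For every $X\in[B]^n$ and all $q_1,\dots,q_m$, an honest execution of $\Pi_{\mathsf{Add}}$ satisfies, with probability at least $1-\beta$,*

$$\max_j\mathsf{err}_{X,q_j}(z_j)\le4h=O\!\left(\frac{\log B+\log^2(m/\beta)}{\varepsilon}\right).$$

*The implied constant does not depend on $r$.*

**Cost Analysis.** A *word* has $O(\log(nmB/(\varepsilon\beta)))$ bits. Let $D=m(m/\beta)^\gamma\log^4(mB/\beta)$.

**Theorem 4.3.** *(Appendix C.) $\Pi_{\mathsf{Add}}$ consists of $r$ additive rounds and local computation. It uses no secure comparison, multiplication or shuffle. Every message has $O\big(D(1+\varepsilon n/D)^{1/(r-1)}\big)$ words.*

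**Theorem 4.4.** *(Appendix C.) Assume a pseudorandom generator. Then $\Pi_{\mathsf{Key}}$ has the error guarantee of Theorem 4.2 and also uses no secure comparison, multiplication or shuffle. Moreover:*

- *Each client sends one message of $O((\lambda+\log P)\log B)$ bits to each server.*
- *The servers exchange $O(M)$ words in $T+1$ exchanges, where $M=O(m(m/\beta)^\gamma\log^3B)$. Each evaluates every key at $O(M)$ points.*
- *The view of an efficient adversary controlling one server and any clients is computationally indistinguishable from the output of an $\varepsilon$-DP mechanism.*

The last property is the simulation-based form of computational DP [6]. If $\delta>0$ is acceptable, Gaussian noise reduces the dependence on $B$.

**Theorem 4.5.** *(Appendix D.) For $0<\delta\le1/e$, there is a protocol with $r$ additive rounds and messages of $O(D(1+\varepsilon n)^{1/(r-1)})$ words that is $(\varepsilon,\delta)$-DP against the adversaries of Theorem 4.1. In an honest execution, with probability at least $1-\beta$, its error is*

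$$O\!\left(\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\Big(\sqrt{\log B}+\log^{3/2}(m/\beta)\Big)\right).$$

**Optimality.** The next statement follows from known lower bounds by standard reductions. It shows that Theorem 4.2 is tight at $\beta=\frac1{5m}$, even in the central model.

**Proposition 4.6.** *(Appendix E.) There is a constant $C$ such that the following holds whenever $n\ge C(m+\log B)/\varepsilon$ and $B\ge Cm/\varepsilon$. For some set of at most $m$ quantiles, every $\varepsilon$-DP mechanism that has error at most $E$ with probability $1-\frac1{5m}$ on all inputs satisfies $E=\Omega((\log B+\log^2m)/\varepsilon)$.*

A *one-round additive protocol* draws a public function $f$ from $[B]$ to an abelian group and releases $\big(f,\sum_if(x_i)+\xi\big)$. The distribution of $(f,\xi)$ does not depend on $X$, and the output is computed from the release. The group, the function and the noise are otherwise unrestricted.

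**Theorem 4.7.** *(Appendix E.) There are constants $\beta_0,C>0$ such that the following holds for $\varepsilon\le1/2$ and $\varepsilon\min\{n,B\}\ge C$. Suppose a one-round additive protocol has an $\varepsilon$-DP release and, on every input, estimates the median with error at most $E$ with probability $1-\beta_0$. Then*

$$E=\Omega\!\left(\frac{\log^{3/2}(\varepsilon\min\{n,B\})}{\varepsilon}\right).$$

For constant $\varepsilon\le1/2$ and $n\ge B^{\Omega(1)}$, one round thus has error $\Omega(\log^{3/2}B)$, while two rounds achieve the optimal $O(\log B)$.

## 5 Related Work

The closest protocols are [1] and [2]. We take from [1] the idea of spending part of the budget on public intervals that localize the quantiles. There, the points inside the intervals are sorted securely. Here, the intervals become so light that no sorting is needed. Böhler and Kerschbaum [15] compute a private median by secure computation.

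In the central model, Kaplan, Schnapp and Stemmer [16] obtain pure-DP error $O(\log(B)\log^2(m)/\varepsilon)$. Imola et al. [3] obtain $O((\log B+\log^2m)/\varepsilon)$ under a separation assumption. With $\delta>0$, a curator can reduce the dependence on $B$ to $\tilde O(\log^*B)$ [17]. Theorem 4.5 does not match that, and we claim optimality only for pure DP.

Several of our ingredients are established. Partitioning privately and then running the binary mechanism is due to Dwork, Naor, Reingold and Rothblum [9]. Searching a prefix tree through hashed counters goes back to Cormode and Muthukrishnan [11], and was used under local DP in [12]. Boneh et al. [13] search such a tree with two servers and one message per client, to find heavy hitters. Narrowing the active range over several passes follows Munro and Paterson [14]. What we add is the choice of fan-out and the pruning analysis, which together give the optimal error from published counts.

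Aamand et al. [18] study the benefit of adaptivity for locally private quantiles. Our lower bounds are reductions from the continual counting bounds of Harrison and Leeman [19]. The maximum-error bound under pure DP was obtained concurrently by Bairaktari, Dahl and Larsen [20].

## A Privacy Analysis

*Proof of Theorem 4.1.* Consider round $t$. The honest server's query $f$ is determined by the messages exchanged between the servers and by data-independent hash functions. It has the prescribed weight whatever the adversary has sent. The set $I$ of honest clients who answer is determined by the adversary's announcements.

The share $u_i'$ that the adversary receives from a client $i\in I$ is uniform and independent of everything before it. The honest server's message is

$$\Big(\sum_{i\in I}f(x_i)+\xi\Big)-\sum_{i\in I}u_i'+y\pmod P,$$

where $\xi$ is the honest server's noise and $y$ is the sum of the vectors that corrupted clients sent to that server. The adversary knows $y$ and all the $u_i'$.

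The round can therefore be simulated exactly from the term in parentheses. For every choice of $f$ and $I$, that term is $\varepsilon_t$-DP. The honest server's output, and any abort, is a function of the exchanged messages. Adaptive composition gives a total budget of $\sum_{t=1}^r\varepsilon_t<\varepsilon$. $\square$

## B Utility Analysis

Fix $X$ and an accuracy $\eta>0$, and let $\alpha=bT\eta$. A node $v$ is *$\eta$-relevant* if it is the root, or if all of the following hold:

- its level is below $T$;
- $c(v)>\eta$;
- its rank interval is within distance $3\alpha$ of a target.

Relevance depends on the data and not on the noise. We say that $\hat c$ is *$\eta$-good* if $|\hat c(v)-c(v)|\le\eta$ for every child $v$ of an $\eta$-relevant node.

**Lemma B.1.** *The $\eta$-relevant nodes have at most $M$ children in total.*

*Proof.* Fix a target and a level between $1$ and $T-1$. The rank intervals at this level have disjoint interiors. Those that are relevant because of this target are longer than $\eta$ and meet a fixed interval of length $6\alpha$. At most two of them extend beyond that interval, so there are at most $6\alpha/\eta+2=6bT+2\le7bT$ of them.

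In total there are at most $1+7mbT(T-1)\le7mbT^2$ relevant nodes, each with $b$ children. $\square$

**Lemma B.2.** *If $\hat c$ is $\eta$-good, then $\mathsf{Explore}(\hat c,\eta)$ has the following properties.*

1. *It does not abort.*
2. *If a cell $v$ at a level below $T$ has its rank interval within distance $\alpha$ of a target, then $v\subseteq A$ and $c(v)\le3\eta$.*
3. *At most $M\eta$ data points lie in $A$.*

*Proof.* We show by induction on the level that every opened node is relevant. This holds for the root. Suppose it holds for all levels smaller than $\ell$. Then every node inspected up to level $\ell$ has its count estimated within $\eta$.

Let $v$ be inspected at level $\ell$. Its prefix count $p(v)$ is the sum of the counts of the left siblings of $v$ and of its ancestors. All these nodes were inspected, and there are at most $(b-1)T$ of them. Hence

$$|\hat p(v)-p(v)|\le\alpha,\qquad|\hat p(v)+\hat c(v)-p(v)-c(v)|\le\alpha.\tag{2}$$

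If $v$ is near, then by (2) its rank interval is within $3\alpha$ of a target. If $\hat c(v)>2\eta$, then $c(v)>\eta$. So $v$ is relevant if it is opened. This completes the induction, and Lemma B.1 gives property 1.

A near cell at a level below $T$ was not opened, so it has $\hat c(v)\le2\eta$ and thus $c(v)\le3\eta$. By (2), a cell whose rank interval is within $\alpha$ of a target is near. This gives property 2.

Every cell that makes up $A$ has a rank interval of length at most $3\eta$ within distance $3\alpha$ of a target. That interval lies in $[q_jn-3\alpha-3\eta,\ q_jn+3\alpha+3\eta]$ for some $j$. The rank intervals of the cells have disjoint interiors. So $A$ contains at most $m(6\alpha+6\eta)\le9mbT\eta\le M\eta$ points. $\square$

**Lemma B.3.** *Let $1\le t<r$. Condition on any history in which the estimates of each round $t'<t$ were $h_{t'}$-good. Then the estimates of round $t$ are $h_t$-good with probability at least $1-M2^{-K}$.*

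*Proof.* We first establish two facts about the reports.

*At most $MRh_t$ clients lie in $A_{t-1}$.* For $t=1$, the choice of $R$ gives $n\le MhR^{r-1}=MRh_1$. For $t\ge2$, apply Lemma B.2(3) with $h_{t-1}=Rh_t$.

*If $v$ is a child of an $h_t$-relevant node $u$, then every client in $v$ reports $v$.* This is clear for $t=1$, so let $t\ge2$. If $u$ was opened in round $t-1$, then $v\in\mathcal N_{t-1}$. Otherwise, $u$ is contained in a cell $u'$ of round $t-1$, whose level is below $T$. The rank interval of $u'$ contains that of $u$. It is therefore within $3bTh_t\le bTh_{t-1}$ of a target. By Lemma B.2(2), $v\subseteq u'\subseteq A_{t-1}$.

Now fix such a node $v$ at level $\ell$, and fix a repetition $a$. The coordinate $(\ell,a,\phi_{\ell,a}(v))$ holds $c(v)$, plus the colliding reports of other nodes, plus two noise variables. Every other report either names a node of $\mathcal N_{t-1}$ or comes from a client in $A_{t-1}$. So the coordinate is within $h_t$ of $c(v)$ unless one of three events occurs.

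- Another node of $\mathcal N_{t-1}$ collides with $v$. This has probability at most $M/w$.
- More than $h_t/2$ clients in $A_{t-1}\setminus v$ collide with $v$. By Markov's inequality, this has probability at most $2MR/w$.
- The noise exceeds $h_t/2$ in absolute value. Its scale is $s_t=2TK/\varepsilon_t=8\cdot2^{r-1-t}TK/\varepsilon\le h_t/20$. By (1), this has probability at most $4e^{-5}<1/32$.

The first two probabilities sum to at most $3MR/w=1/32$. A repetition is thus inaccurate with probability at most $1/16$. An accurate repetition is decoded correctly because $P>2(n+h_1)$.

The repetitions are independent, and the median is inaccurate only if more than half of them are. This has probability at most $2^K16^{-K/2}=2^{-K}$. Lemma B.1 and a union bound finish the proof. $\square$

*Proof of Theorem 4.2.* In $\mathsf{Locate}$, each $\hat F_i$ contains at most $2H$ noise variables of scale $4H/\varepsilon$. We have $H\le K$ and $h\ge160K^2/\varepsilon$. By (1), the error of $\hat F_i$ exceeds $h$ with probability at most

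$$2(4/3)^{2H}e^{-h\varepsilon/(8H)}\le2e^{K-20K}\le2^{-K}.$$

There are at most $M$ such estimates. Combining this with Lemma B.3, the probability that some round is not good or some $\hat F_i$ errs by more than $h$ is at most

$$rM2^{-K}\le\frac{(L+1)\beta}{8L}\le\beta.$$

Assume that neither happens. Let $v$ be the cell chosen for $q_j$. Either $v$ is the first cell, or the preceding estimate is below $q_jn$. Either $v$ is the last cell, or its own estimate is at least $q_jn$. In all cases,

$$p(v)\le q_jn+h,\qquad p(v)+c(v)\ge q_jn-h.\tag{3}$$

Let $z=\min v$. Exactly $p(v)$ data points are smaller than $z$. If $v$ is at level $T$, then $p(v)+c(v)$ points are at most $z$, and (3) bounds the error by $h$.

Otherwise, Lemma B.2(2) with $\eta=h_{r-1}=h$ gives $c(v)\le3h$. Then $p(v)\ge q_jn-4h$, so the error is at most $4h$. If $z>B$, replacing $z$ by $B$ does not increase the error.

It remains to bound $h$. Since $T\le L$ and $k\ge\frac\gamma2\log(mL/\beta)$, we have $K=O(k)$. Thus

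$$TK=O(L+k),\qquad K^2=O\big(\log^2(m/\beta)+\log^2L\big).$$

As $\log^2L=O(L)$, this gives $h=O((\log B+\log^2(m/\beta))/\varepsilon)$. $\square$

## C Cost Analysis and the One-Message Variant

*Proof of Theorem 4.3.* From $b\le2(mL/\beta)^{\gamma/2}$ we get $M\le28m(m/\beta)^\gamma L^3$. Also $TK=O(\log(mB/\beta))$. Hence $D':=MTK=O(D)$.

Since $h\ge TK/\varepsilon$, we have $R\le3(1+\varepsilon n/D')^{1/(r-1)}$. A sketch therefore has length

$$96D'R=O\big(D'(1+\varepsilon n/D')^{1/(r-1)}\big).$$

The expression inside the $O(\cdot)$ is increasing in $D'$, which gives the stated bound. The query of $\mathsf{Locate}$ has length below $4M$.

Each query is described by at most $M$ marked nodes and $TK$ hash functions, so an announcement takes $O(D)$ words. Finally, $h_1\le3^r(1+\varepsilon n)h$ and $r\le L+1$, so an element of $\mathbb Z_P$ fits in one word. $\square$

*Proof of Theorem 4.4.* For accuracy, imagine that noise is drawn in advance for every node. Each estimate contains two noise variables of scale $4T/\varepsilon$. By (1), it errs by more than $h$ with probability at most $4e^{-20K}\le2^{-K}$. By Lemma B.1, the estimates are $h$-good with probability at least $1-M2^{-K}$. The rest of the proof of Theorem 4.2 applies unchanged.

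For the cost, the servers open at most $M$ counts during the $T$ levels of $\mathsf{Explore}$, and fewer than $4M$ in $\mathsf{Locate}$. Each count needs at most two evaluations of each key.

For privacy, the honest server's share of a count over the honest clients equals the true count minus the share computed from the adversary's keys. Its evaluations of corrupted clients' keys are known to the adversary. The view can therefore be generated from the adversary's keys and the noisy true counts.

Replace the keys that honest clients sent to the adversary by keys for the input 1, one client at a time. Each replacement is computationally undetectable, since a reduction that knows $X$ can compute the noisy counts itself. The final experiment accesses $X$ only through $T$ queries of budget $\varepsilon/(2T)$ and one query of budget $\varepsilon/2$. It is therefore $\varepsilon$-DP. $\square$

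## D Approximate Differential Privacy

We use the following facts about zero-concentrated DP (zCDP) [21, 22].

- Adding discrete Gaussian noise with parameter $\sigma^2$ to an integer query of $\ell_2$-sensitivity $\Delta_2$ is $\Delta_2^2/(2\sigma^2)$-zCDP.
- This noise satisfies $\mathbb E\,e^{a\xi}\le e^{a^2\sigma^2/2}$ for all real $a$.
- The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

*Proof of Theorem 4.5.* Put $\rho=\varepsilon^2/(9\ln(1/\delta))$ and $\rho_t=2^{t-r-1}\rho$. Run $\Pi_{\mathsf{Add}}$ with

$$h=17\sqrt{K(T+K^2)/\rho},$$

and define $R,w,h_t,P$ from this value of $h$. In round $t$, each server uses discrete Gaussian noise with $\sigma_t^2=\Delta/\rho_t$, where $\Delta$ is the weight of the query.

The $\ell_2$-sensitivity is at most $\sqrt{2\Delta}$. The simulation in Appendix A then shows that the view is $\rho$-zCDP, and hence $(\varepsilon,\delta)$-DP.

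The utility proof used the noise distribution in two places. For $t<r$, we have $\sigma_t^2=4\cdot2^{r-1-t}TK/\rho\le h_t^2/72$. The sum of two noise variables thus exceeds $h_t/2$ in absolute value with probability at most $2e^{-h_t^2/(16\sigma_t^2)}\le2e^{-4.5}<1/32$.

In $\mathsf{Locate}$, we have $\sigma_r^2=2H/\rho$. A sum of at most $2H$ noise variables exceeds $h$ in absolute value with probability at most $2e^{-h^2\rho/(8H^2)}\le2e^{-36K}\le2^{-K}$.

So the error is again at most $4h$ with probability $1-\beta$. The stated bound follows from $TK+K^3=O(\log B+\log^3(m/\beta))$. The message length follows as in Appendix C, using $h\ge1/\varepsilon$. $\square$

## E Lower Bounds

We use the case $\delta=0$ of [19, Theorem 1].

**Theorem E.1** (Harrison and Leeman). *There are constants $c_0,C_0>0$ such that the following holds for $0<\varepsilon\le1$ and $N\varepsilon\ge C_0$. Every $\varepsilon$-DP mechanism for the $N$ prefix sums of $y\in\{0,1\}^N$ has worst-case expected maximum error at least $c_0\log^2(N\varepsilon)/\varepsilon$. Its worst-case expected squared error, averaged over the $N$ sums, is at least $c_0\log^3(N\varepsilon)/\varepsilon^2$.*

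Both reductions use the same encoding. Given an integer $\kappa\ge1$, let $g=\lceil1/\varepsilon\rceil$ and $N=\kappa g$, and assume $B>\kappa(3N+1)$. Split $y$ into $\kappa$ blocks of length $g$, and let $U_j$ be the sum of the first $j$ blocks. Every prefix sum of $y$ is within $g$ of the $U_j$ for its block.

Let $s_j=(j-1)(3N+1)+1$, and call $\{s_j+1,\dots,s_j+3N\}$ *ruler $j$*. For each bit in block $j$ there is one *stream client*. It holds $s_j$ if the bit is 1, and $B$ otherwise. Flipping one bit changes one client's value.

**Lemma E.2.** *Suppose a dataset consists of the stream clients, one client at each point of ruler $j$, and further clients off that ruler, of whom $a$ lie below it. Let $|qn-(a+2N)|\le1/2$. Given $z$, let $u$ be $z-s_j$ clipped to $[1,3N]$. Then $|(2N-u)-U_j|\le\mathsf{err}_{X,q}(z)+2$.*

*Proof.* Exactly $a+U_j+u$ points are at most $s_j+u$, and one fewer are smaller than it. This proves the claim when $z$ is on the ruler.

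Since $0\le U_j\le N$, the ruler contains a point of error zero. The error does not decrease as one moves away from such a point, so clipping $z$ to the ruler does not increase it. $\square$

*Proof of Proposition 4.6.* We prove the two terms separately and take the set of quantiles that gives the larger bound.

For the first term, take the median and let $t=\lfloor\ln(B/2)/\varepsilon\rfloor$. For $1<z<B$, let $X_z$ have $\lfloor(n-t)/2\rfloor$ points at 1, $t$ points at $z$, and the rest at $B$. Every output other than $z$ has error at least $(t-1)/2$ on $X_z$.

Suppose $E<(t-1)/2$. Then the output on $X_z$ is $z$ with probability at least $4/5$. Any two of these datasets differ in $t$ values, so group privacy gives $\frac45(B-2)e^{-\varepsilon t}\le1$. This is false for $B\ge6$. Hence $E=\Omega(\log(B)/\varepsilon)$.

For the second term, we may assume that $m$ exceeds a large constant, since otherwise the first term dominates. Take $\kappa=\lfloor\sqrt m\rfloor$. Put one client on every point of every ruler, and put all remaining non-stream clients at $B$. This fits because $4\kappa N\le8m/\varepsilon$.

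Request the quantiles with $q_jn=3N(j-1)+2N$ for $j\in[\kappa]$. Lemma E.2 yields estimates of all prefix sums, which we clip to $[0,N]$. They are $\varepsilon$-DP, and their expected maximum error is at most

$$E+2+g+\frac N{5m}\le E+\frac6\varepsilon.$$

Since $N\varepsilon\ge\kappa$, Theorem E.1 gives $E=\Omega(\log^2(m)/\varepsilon)$. $\square$

*Proof of Theorem 4.7.* Let $\kappa=\lfloor\sqrt{\varepsilon\min\{n,B\}}/3\rfloor$, so that $4\kappa N<\min\{n,B\}$. For $j\in[\kappa]$, let $X^{(j)}$ consist of the stream clients, one client at each point of ruler $j$, $\lfloor n/2\rfloor-2N$ clients at 1, and the rest at $B$. The stream clients hold the same values in all these datasets, and the other clients' values are public.

Run the protocol once on $X^{(1)}$ and obtain $(f,Y)$. For every $j$, compute

$$Y^{(j)}=Y+\sum_{i\text{ not a stream client}}\big(f(x_i^{(j)})-f(x_i^{(1)})\big).$$

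The pair $(f,Y^{(j)})$ has exactly the distribution of the release on $X^{(j)}$. Apply the protocol's decoder to it, and then Lemma E.2. This gives estimates $V_1,\dots,V_\kappa$ that are jointly $\varepsilon$-DP, with

$$\Pr[|V_j-U_j|>E+2]\le\beta_0\quad\text{for each }j.$$

To control the rare large errors, independently run the binary mechanism on the $\kappa$ block sums. Use $H'=\lceil\log\kappa\rceil+1$ levels and continuous Laplace noise of scale $H'/\varepsilon$. Its estimates are $U_j+e_j$, where $e_j$ is a sum of at most $H'$ independent Laplace variables. With $\sigma^2=2H'^3/\varepsilon^2$, we have $\mathbb E\,e_j^2\le\sigma^2$ and $\mathbb E\,e_j^4\le6\sigma^4$.

Let $\theta=\beta_0^{-1/4}$, and let $W_j$ be $V_j$ clipped to $[U_j+e_j-\theta\sigma,\ U_j+e_j+\theta\sigma]$. The vector $W$ is $2\varepsilon$-DP. If $|V_j-U_j|\le E+2$, then

$$(W_j-U_j)^2\le(E+2)^2+\max\{0,|e_j|-\theta\sigma\}^2\le(E+2)^2+\frac{e_j^4}{\theta^2\sigma^2}.$$

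In every case, $(W_j-U_j)^2\le2\theta^2\sigma^2+2e_j^2$. Since $V_j$ and $e_j$ are independent,

$$\mathbb E(W_j-U_j)^2\le(E+2)^2+\frac{6\sigma^2}{\theta^2}+2\beta_0(\theta^2+1)\sigma^2\le(E+2)^2+10\sqrt{\beta_0}\,\sigma^2.$$

Use $W_j$ as the estimate of every prefix sum that ends in block $j$. Theorem E.1, with privacy parameter $2\varepsilon\le1$, gives

$$\frac{c_0\log^3(2\kappa)}{4\varepsilon^2}\le2(E+2)^2+20\sqrt{\beta_0}\,\sigma^2+2g^2.$$

Here $\sigma^2=O(\log^3(2\kappa)/\varepsilon^2)$ and $g\le2/\varepsilon$. For a small enough constant $\beta_0$ and a large enough constant $C$, the last two terms sum to at most half of the left side. Therefore $E=\Omega(\log^{3/2}(\kappa)/\varepsilon)$, which is the stated bound. $\square$
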